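# Richness and Resolution of Data Cohesion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Partitioned local depth forms communities by joining two points when their mutual cohesion is at least one-half of the mean self-cohesion. In this work, we ask which partitions can arise in this way. With one-half replaced by a parameter $\theta$, we prove that every partition of a sufficiently large set arises if and only if $1/2<\theta<1$. The standard threshold thus lies exactly on the boundary of Kleinberg's richness axiom. At that threshold we determine the range up to a constant factor: a partition of $n$ points with part sizes $n_i$ arises if $\sum n_i\ln n_i$ exceeds a large multiple of $n$ and, for large $n$, only if it exceeds a small multiple of $n$. In particular, every large data set has a strong tie. We also show that hierarchical data and data of bounded doubling dimension always have a community of polynomial size.

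## 1. Introduction

Cohesion is a comparison-based notion of proximity due to Berenhaut, Moore and Melvin [4]. Their method, partitioned local depth (PaLD), calls a tie strong when its cohesion in both directions reaches one-half of the mean self-cohesion. The connected components of the strong ties are the communities. Moore [15] related cohesion to Kleinberg's axioms of scale invariance, consistency and richness, which no clustering function satisfies together [13]. Cohesion is scale invariant, and Moore proved a restricted form of consistency: cohesion does not change when "point-like" sets are shrunk. The third axiom, that every partition is the output for some input, does not appear to have been examined.

In this work, we show that PaLD is not rich on large sets, and that it only just fails. If the factor one-half is replaced by any number strictly between one-half and one, then every partition of a large enough set occurs. At one-half itself, the deciding quantity is the average over all points of the logarithm of community size. It follows, for instance, that the largest possible number of PaLD communities is $n-\Theta(n/\ln n)$, and that almost every partition occurs.

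Our constructions use high-dimensional data, and this cannot be avoided. In bounded dimension some community has polynomial size. When the point-like sets form a binary tree, some PaLD community has more than $\sqrt{n/8}$ points, and the exponent is sharp.

After fixing notation in Section 2, we define richness and give some basic estimates in Section 3. In Section 4 we prove that strong ties must exist, and in Section 5 we treat hierarchical and low-dimensional data. Section 6 uses point-like sets to build spaces with prescribed values of cohesion. The two main theorems are proved in Section 7.

## 2. Background and Notation

Let $\mathcal X$ be a set of $n\ge2$ equally weighted points. As in [15], a dissimilarity $d$ is symmetric, and no two points are equally far from a third. We take $d(x,x)=0<d(x,y)$ for $y\neq x$. The *local set* of distinct points $x,y$ is
$$\mathcal U_{x,y}=\{z\in\mathcal X:\min\{d(x,z),d(y,z)\}<d(x,y)\}.$$
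It contains $x$ and $y$. Write $u(x,y)=|\mathcal U_{x,y}|$, call $\omega(x,y)=1/u(x,y)$ the *weight* of the pair, and put $\omega(x,S)=\sum_{y\in S\setminus\{x\}}\omega(x,y)$. *Cohesion* is given by
$$c(x,x)=\omega(x,\mathcal X),\qquad c(x,w)=\omega(x,\mathcal X\setminus\mathcal U_{x,w})\quad(w\ne x).$$
This is $n-1$ times the cohesion of [4]. The function $C_{\mathcal X}$ of [15] is obtained by adding $1/2$ on the diagonal. The *mutual cohesion* of $x$ and $w$ is $\min\{c(x,w),c(w,x)\}$, and the mean self-cohesion is
$$\bar c=\frac1n\sum_x c(x,x)=\frac2n\sum_{\{x,y\}}\omega(x,y).$$

Following [15], a set $V$ is *point-like* if, whenever $y,z$ are not both in $V$, the truth of $d(x,y)<\min\{d(x,z),d(y,z)\}$ is the same for all $x\in V$. In that case $d(x,x')<d(x,y)$ for all $x,x'\in V$ and $y\notin V$.

A *ranking* is a linear order on the pairs of points, with earlier pairs regarded as closer. Every ranking is the order of the distances among some $n$ points of $\mathbb R^n$ [5, Lemma 3]. We may therefore specify examples by rankings, and all of our examples are Euclidean.

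## 3. Strong Ties and Richness

We begin by allowing the threshold to vary.

**Definition 3.1.** Given $\theta>0$, let $\tau=\theta\bar c$. A pair is *strong* if its mutual cohesion is at least $\tau$. The components of the graph of strong pairs are the *communities*, and they form the partition $\Gamma_\theta(d)$. We say that $\Gamma_\theta$ is *rich on $n$ points* if every partition of $\mathcal X$ equals $\Gamma_\theta(d)$ for some $d$.

The PaLD partition of [4] is $\Gamma_{1/2}(d)$. For a partition $\Gamma$ with part sizes $n_1,n_2,\dots$, we write
$$h(\Gamma)=\frac1n\sum_i n_i\ln n_i .$$

Earlier theory describes cohesion under separation and concentration [3, 4, 15], under uncertain comparisons [3], and in approximate or online computation [2, 9]. The threshold is expressed as a mean reciprocal size of local sets in [2], and a related linkage method is developed in [8]. Kleinberg's axioms are known to become compatible for quality functions [1] and for hierarchical output [14]. For modularity, a square-root resolution limit was found in [10]. To our knowledge, none of this work determines which partitions PaLD can produce, or whether it must produce any strong tie.

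The following estimates are used throughout. The third is a sampling argument in the style of Clarkson and Shor [7].

**Lemma 3.2.** *Let $S\subseteq\mathcal X$ and $x\notin S$.*

*(a) If at least $b$ points, counting $x$, are closer to $x$ than every point of $S$, then $\omega(x,S)\le\ln(1+|S|/b)$. One may always take $b=1$.*

*(b) If $d(y,y')<d(x,y)$ for all $y,y'\in S$, then $\omega(x,S)\le1$.*

*(c) $\bar c/2\ge1-(1+\ln n)/n$.*

*Proof.* For (a), the $j$th nearest point $y$ of $S$ has $u(x,y)\ge b+j$. For (b), $S\subseteq\mathcal U_{x,y}$ for every $y\in S$.

For (c), keep each point independently with probability $t$. If at least two points are kept, then a closest kept pair has no other kept point in its local set. Hence
$$\sum_{\{x,y\}}t^2(1-t)^{u(x,y)-2}\ \ge\ \mathbf P(\text{at least two are kept})=\sum_{k=2}^n(k-1)t^2(1-t)^{k-2}.$$
Multiplying by $(1-t)/t^2$ and integrating over $(0,1)$ gives $n\bar c/2\ge\sum_{k=1}^n(1-1/k)$. ∎

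**Example 3.3.** On three points, the weights are $1/2,1/3,1/3$, and the PaLD threshold is $7/18$. The closest pair has cohesion $1/3$, so there is no strong tie. For the points $x_i=3^i$, $1\le i\le n$, we have $u(x_i,x_j)=j$ and $c(x_i,x_j)=c(x_j,x_i)=\sum_{k=j+1}^n1/k$ whenever $i<j$. The threshold tends to $1$, and PaLD returns one community of about $n/e$ points together with singletons.

## 4. The Existence of Strong Ties

In this section, we show that the behavior of three points in Example 3.3 does not persist. We adapt the familiar argument that a graph of average degree $2\tau$ has a subgraph of minimum degree at least $\tau$. At $\theta=1/2$ the leading terms in that argument cancel, so the lower-order terms decide the outcome.

**Theorem 4.1.** *For all sufficiently large $n$, every $d$ and every $\theta\le1/2$, we have $h(\Gamma_\theta(d))\ge1/2000$.*

*Proof.* Lowering $\theta$ can only merge communities, so take $\theta=1/2$. The total weight of all pairs is then $n\tau$. Write $h=h(\Gamma_{1/2}(d))$, let $X(x)$ be the community of $x$, and let $\varepsilon n$ be the number of points in non-singleton communities. Note that $\varepsilon\le h/\ln2\le1.5h$. All $o(1)$ terms below are uniform in $d$.

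Call a pair *crossing* if its points lie in different communities, and put $\omega'=\omega-1/n\ge0$. By Lemma 3.2(a), the non-crossing pairs have total weight at most $nh/2$. Therefore
$$\sum_{\{x,y\}\text{ crossing}}\omega'(x,y)\ \ge\ n\Big(\tau-\frac12-\frac h2\Big).\tag{4.1}$$

Starting from $S=\mathcal X$, we delete points one at a time. For $v\in S$, let $\Delta_S(v)$ be the sum of $\omega'$ over the crossing pairs in $S$ that contain $v$. Summing $\Delta_S(v)$ over the successive deletions gives the left side of (4.1). Write $\alpha=|S|/n$ and
$$f(\alpha)=\begin{cases}0&\text{if }\alpha\ge1/2,\\ \alpha/2-3/20&\text{if }\alpha<1/2.\end{cases}$$
We will choose the deleted point $v$ so that
$$\Delta_S(v)\le\tau-\tfrac12+f(\alpha)+\varepsilon+E+o(1),\tag{4.2}$$
where the error $E$ is zero except as specified below. If $S$ has no crossing pair, any $v$ will do, since $\tau\ge1-o(1)$ by Lemma 3.2(c).

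Otherwise choose a crossing pair $\{x,w\}\subseteq S$ with $u(x,w)=2$ if there is one, and a closest crossing pair in $S$ if there is not. Pairs with $u=2$ are mutual nearest neighbors, hence disjoint. Since we always delete $x$ or $w$, such pairs are chosen only while $\alpha>1/2$.

For either choice, $\mathcal U_{x,w}\cap S\subseteq X(x)\cup X(w)$. Writing $u=u(x,w)$, we obtain
$$u\le(1-\alpha+\varepsilon)n+2.\tag{4.3}$$
The pair is not strong, so we may assume $c(x,w)<\tau$. Since
$$c(x,w)=1-\frac un+\sum_{y\notin\mathcal U_{x,w}}\omega'(x,y),$$
it follows that
$$\Delta_S(x)\le\tau-1+\frac un+\omega(x,X(w))\le\tau-1+\frac un+\frac1u+E.\tag{4.4}$$
Here $E=0$ if $X(w)=\{w\}$, and $E=\omega(x,X(w))$ otherwise. Put $\beta=7/20+\alpha/2$. We consider three cases.

(i) Suppose $\alpha\ge1/2$. By (4.3) and convexity in $u$, we have $u/n+1/u\le1/2+\varepsilon+o(1)$. By (4.4), deleting $x$ gives (4.2).

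(ii) Suppose $\alpha<1/2$ and $u\le\beta n$. Now $u\ge3$ and $\beta>1/3$, so convexity gives $u/n+1/u\le\beta+o(1)$. Again, deleting $x$ gives (4.2).

(iii) Suppose $\alpha<1/2$ and $u>\beta n$. Some $v\in\{x,w\}$ has at least $u/2$ points at distance less than $d(x,w)$. Its crossing partners in $S$ are at distance at least $d(x,w)$, and there are at least $|S|-\varepsilon n-1$ of them. Lemma 3.2(a) gives
$$\Delta_S(v)\le\ln(1+2\alpha/\beta)-\alpha+\varepsilon+1/n.$$
Using $\ln z\le\ln2-1+z/2$, we have
$$\ln(1+2\alpha/\beta)\le0.195+\frac{20\alpha}{7+10\alpha}\le0.35+1.5\alpha.$$
The last inequality is $15\alpha^2-7.95\alpha+1.085\ge0$, which holds because the discriminant is negative. Thus $\Delta_S(v)\le\frac12+f(\alpha)+\varepsilon+1/n$. As $\tau\ge1-o(1)$, deleting $v$ gives (4.2) with $E=0$.

It remains to sum the errors. For a non-singleton community $X_i$ of size $n_i$, let $K_i$ count the deleted points $x$ that incurred the error $\omega(x,X_i)$. Then $\sum K_i\le n$. Applying Lemma 3.2(a) at each point of $X_i$, the errors total at most
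$$\sum_i n_i\ln(1+K_i)\le\sum_i n_i\Big(\ln(1000n_i)+\frac{K_i}{1000n_i}\Big)\le n\Big(h+7\varepsilon+\frac1{1000}\Big).$$
Finally, $\int_0^1f=-1/80$. Summing (4.2) and comparing with (4.1) gives
$$\frac1{80}-\frac1{1000}\le\frac32h+8\varepsilon+o(1)\le13.5\,h+o(1),$$
and the result follows. ∎

## 5. Hierarchies, Dimension and a Resolution Limit

Theorem 4.1 leaves room for all communities to have bounded size. We next show that this cannot happen for two natural classes of data. In this section $0<\theta<1$, and $s$ denotes the size of the largest community.

Call $(\mathcal X,d)$ *hierarchical* if every point-like set with at least two points is the disjoint union of two nonempty point-like sets.

**Proposition 5.1.** *If $(\mathcal X,d)$ is hierarchical, then $s>\frac14(2n)^{1-\theta}$.*

*Proof.* Repeated splitting gives a binary tree of point-like sets, and $\mathcal U_{x,y}$ is the smallest node containing $x$ and $y$. For a node $V$ with path $\mathcal X=V_0\supset\dots\supset V_r=V$ from the root, put
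$$\gamma(V)=\sum_{j=1}^r\Big(1-\frac{|V_j|}{|V_{j-1}|}\Big).$$
Then $c(x,w)=\gamma(V)$, where $V$ is the smallest node containing $x$ and $w$. Each community $X_i$ is therefore a node whose parent has $\gamma<\tau$, and so $\gamma(X_i)<\tau+1$.

The sum of $c(x,x)-\gamma(X_i)$ over $x\in X_i$ equals the sum of $2ab/(a+b)$ over the splits within $X_i$, where $a,b$ are the sizes of the two children. The standard bound $4p(1-p)\le-p\log_2p-(1-p)\log_2(1-p)$ gives
$$\frac{2ab}{a+b}\le\frac12\big((a+b)\log_2(a+b)-a\log_2a-b\log_2b\big).$$
These terms telescope to $\frac12|X_i|\log_2|X_i|$. Hence $\bar c\le\tau+\frac12\log_2(4s)$, and so $4^\tau\le(4s)^{\theta/(1-\theta)}$.

Now descend from the root, always taking a larger child, until a community is reached. Let $V$ be its parent. Since $1-p\ge\frac12\log_2(1/p)$ on $[1/2,1]$, we have $\frac12\log_2(n/|V|)\le\gamma(V)<\tau$. Thus $s\ge|V|/2>\frac n2(4s)^{-\theta/(1-\theta)}$, which rearranges to the claim. ∎

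**Example 5.2.** The $n=2^r$ real numbers $\sum_{j=1}^r a_j4^{-j}$, with $a_j\in\{0,1\}$, form a balanced hierarchy. A node of depth $j$ has $\gamma=j/2$, and $\bar c=r/2$. The communities are the nodes of depth $\lceil\theta r\rceil$, so $s\le n^{1-\theta}$. Hence the exponent in Proposition 5.1 is sharp.

A metric has *doubling dimension* at most $D$ if every ball is covered by $2^D$ balls of half its radius. Subsets of $\mathbb R^k$ have doubling dimension $O(k)$. The proof of the next lemma is in the Appendix.

**Lemma 5.3.** *Suppose $d$ is a metric of doubling dimension at most $D$, where $D\ge1$. There is $\Lambda=2^{O(D)}$, with $\Lambda\ge2$, such that*

*(a) $(1-\theta)\bar c\le2\ln s+3\Lambda$, and*

*(b) $s\ge n(2\Lambda)^{-\lceil2\Lambda\tau\rceil}$.*

**Theorem 5.4.** *There is an absolute constant $\kappa$ such that, in the setting of Lemma 5.3,*
$$s\ge\tfrac12\,n^{(1-\theta)2^{-\kappa D}}.$$

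*Proof.* Part (b) gives $\ln n\le\ln s+(2\Lambda\tau+1)\ln(2\Lambda)$. Part (a) gives $\tau\le(2\ln s+3\Lambda)/(1-\theta)$. Together they yield $(1-\theta)\ln n\le2^{O(D)}\ln(2s)$. ∎

## 6. Point-Like Blocks and Links

We now turn to constructions. Our aim is a space in which most points have self-cohesion about $2g$, for a large $g$, while pairs outside designated blocks have mutual cohesion at most about $g$. In this section and the next, every $O(\cdot)$ has an absolute constant.

Suppose $\mathcal X$ is partitioned into *blocks*. A ranking *respects* the blocks if pairs inside blocks come first and the pairs joining any two given blocks are consecutive. The blocks are then point-like. For $x$ in a block $Q$, let $\eta(x)=\omega(x,\mathcal X\setminus Q)$.

The local set of a pair inside a block stays in that block. The local set of any other pair is a union of blocks, determined by the two blocks involved. Thus $\eta$ is constant on each block, and
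$$c(x,w)=\eta(x)+c_Q(x,w)\qquad(x,w\in Q),\tag{6.1}$$
where $c_Q$ is cohesion computed in $Q$ alone. Neither $\eta$ nor cohesion between different blocks depends on the rankings inside blocks. This is a case of Moore's quotient formula [15, Section 6].

To *promote* a set of pairs is to move them to the front of a ranking, keeping the order of the others. Promotion can only enlarge the local set of a pair that is not promoted.

**Lemma 6.1.** *Every partition into blocks is respected by a ranking with $\eta(x)\le7$ for all $x$.*

*Proof.* List the blocks as $Q_1,Q_2,\dots$, and let $N_j=|Q_1|+\dots+|Q_j|$. For $i<j$, call $\{i,j\}$ *near* if $N_i\ge N_{j-1}/2$, and *far* otherwise. Rank the near pairs of blocks by increasing $j$, followed by the far pairs by decreasing $j$.

Let $W_j$ be the union of the $Q_k$ with $k\le j$ and $N_k\ge N_{j-1}/2$. Then $|W_j|\ge N_j-N_{j-1}/2$.

If $\{i,j\}$ is near, every block of $W_j$ other than $Q_i,Q_j$ forms an earlier near pair with $Q_i$. So the local set contains $W_j$ and has size at least $N_j/2$. If $\{i,j\}$ is far, the local set again contains $W_j$, whose other blocks are near $Q_j$. It also contains every $Q_k$ with $k>j$, since $\{i,k\}$ is an earlier far pair. Its size is then at least $n/2$.

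Fix $x\in Q_i$. Far blocks contribute at most $2$ to $\eta(x)$, and so do near blocks preceding $Q_i$. Of the near blocks following $Q_i$, the last contributes at most $1$. The others contain at most $N_i$ points in all, and so contribute at most $2$. ∎

**Definition 6.2.** Let disjoint sets $A,B$ be placed at positions in $\mathbb Z_q$, where points may share a position. The *offset* of $(a,b)\in A\times B$ is the position of $b$ minus that of $a$, taken in $\{0,\dots,q-1\}$. The *link of width $m$* consists of the pairs with offset less than $m$, ranked consecutively by nondecreasing offset.

**Lemma 6.3.** *Let $\nu\le m\le q$ be positive integers, and consider a link of width $m$ in a ranking. Suppose that:*

1. *every arc of $t$ positions holds between $t-2\nu$ and $t+2\nu$ points of each of $A$ and $B$;*
2. *each point of $A\cup B$ lies in at most $3\nu$ pairs ranked before the link;*
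3. *every pair of the link has $u\ge\nu/2$.*

*Then, at each point of $A\cup B$, the pairs of the link have total weight $\frac12\ln(m/\nu)+O(1)$.*

*Proof.* Take a link pair of offset $t$. Its local set contains the $t+O(\nu)$ link partners of each endpoint that have smaller offset, and these two sets of partners are disjoint. It contains only $O(\nu)$ further points. So $u=2t+O(\nu)$.

Each point has $m+O(\nu)$ link partners, and its $j$th has offset $j+O(\nu)$. The corresponding local set therefore has size $u_j$ with $|u_j-2j|\le K\nu$, for an absolute constant $K$. By the third hypothesis, the terms with $j\le K\nu$ contribute $O(1)$. For the others, $|1/u_j-1/(2j)|\le K\nu/j^2$, and these errors sum to $O(1)$. Summing $1/(2j)$ over the remaining range gives the result. ∎

**Example 6.4.** Any $m\ge2$ points can be ranked so that all self-cohesions equal $\frac12\ln m+O(1)$. Split the points into two halves, and place each half onto $\mathbb Z_q$ with $q=\lfloor m/2\rfloor$. Rank the link of width $q$ first and apply Lemma 6.3 with $\nu=1$. The remaining pairs have $u\ge q$, so they contribute at most $1$ at each point.

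We next arrange links in a sequence. Most points will receive weight from two links, but every linked pair will have an endpoint whose cohesion with the other counts only one link.

**Proposition 6.5.** *Let $\lambda\ge4$ and $\mu,L\ge1$ be integers, and put $g=\frac12\ln\lambda$. Suppose $\mathcal X$ is the disjoint union of $R$, $T$ and $I$, where*
$$|T|=q:=\mu\Big\lfloor\frac{n-|R|}{\mu(L+1)}\Big\rfloor\ \ge\ 2\mu\lambda^{L+1}.\tag{6.2}$$
*Divide $R$ into arbitrary blocks, $T$ into blocks of size $\mu$, and $I$ into singletons. Then some ranking respects these blocks and satisfies*
$$\eta(x)=\begin{cases}2g+O(1)&\text{if }x\in I,\\ g+O(1)&\text{if }x\in T,\\ O(1)&\text{if }x\in R.\end{cases}$$
*Moreover, points in different blocks have mutual cohesion at most $g+O(1)$.*

*Proof.* Since $0\le|I|-Lq<\mu(L+1)$, we can split $I$ into sets $I_1,\dots,I_L$ with sizes in $[q,q+2\mu]$. Place each of them onto $\mathbb Z_q$, using every position. Let $I_0=T$, and place one of its blocks at each multiple of $\mu$.

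For $1\le j\le L$, let link $j$ join $I_{j-1}$ to $I_j$ with width $\mu\lambda^j$. Split $I_L$ into two halves, and place each onto $\mathbb Z_{\lfloor q/2\rfloor}$ using every position. Let link $L+1$ join these halves with width $\mu\lambda^{L+1}$. In every placement, an arc of $t$ positions holds between $t-2\mu$ and $t+2\mu$ points.

Rank the pairs inside blocks first, then links $1,\dots,L+1$, and then the remaining pairs in the order given by Lemma 6.1. Equal offsets in link $1$ can be ordered so that the blocks are respected. The new ranking arises by promotion, so the remaining pairs have total weight at most $7$ at each point.

We apply Lemma 6.3 to link $j$ with $\nu=\mu\lambda^{j-1}$. Every pair of this link has an endpoint in $I_{j-1}$, and an endpoint outside $I_{j-1}$ lies in no pair ranked before the link. If $j=1$, a point of $I_0$ lies in $\mu-1$ such pairs, and $u\ge\mu$. If $j\ge2$, a point of $I_{j-1}$ lies in between $\nu-2\mu\ge\nu/2$ and $\nu+2\mu$ such pairs, namely those of link $j-1$. The hypotheses hold in both cases, so each link has weight $g+O(1)$ at each of its points. Points of $I$, $T$ and $R$ belong to two, one and no links, respectively. This gives the values of $\eta$.

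Finally, $c(x,w)$ counts only pairs at $x$ that are ranked after $\{x,w\}$. If $\{x,w\}$ is in link $j$ with $x\in I_{j-1}$, then $x$ belongs to no later link, and so $c(x,w)\le g+O(1)$. Any other pair joining different blocks has cohesion at most $7$. ∎

The next lemma will be used to connect the parts of a given partition.

**Lemma 6.6.** *Promote the edges of a family of vertex-disjoint paths. Then each self-cohesion changes by $O(1)$, and $c(x,w)$ does not increase for any other pair of distinct points. In the new ranking, $c(x,w)\ge c(x,x)-3/2$ for every path edge $\{x,w\}$.*

*Proof.* Path edges now have $u\le4$, which gives the last claim. Every other local set keeps its points and gains at most four. Hence a self-cohesion rises by at most $1$. Since the $j$th nearest neighbor originally had $u\ge j+1$, it falls by at most $\sum_{j\ge2}(1/j-1/(j+4))<2$.

If $\{x,w\}$ is not a path edge, its new local set contains the old one and all path neighbors of $x$. So the sum defining $c(x,w)$ gains no terms, and none of its terms increases. ∎

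Our last tool controls cohesion to within a fraction of a unit. It is needed when most points lie in small parts.

**Lemma 6.7.** *Let $Q$ be the union of $2^\ell$ disjoint cells of equal size, and let $J\subseteq[0.35\ell+2,\,0.5\ell]$ be a closed interval of length $1/4$. There are a ranking of $Q$ and a number $F\in J$ such that $c_Q(x,w)\ge F$ when $x,w$ share a cell, and $c_Q(x,w)\le F-1/2$ otherwise.*

*Proof.* Index the cells by $\mathbb F_2^\ell$, and choose an order $v_1,v_2,\dots$ of the nonzero vectors. Rank the pairs inside cells first. Then rank pairs from cells $a\neq b$ by the position of $a+b$ in the chosen order. Put
$$S_j=\{0,v_1,\dots,v_{j-1}\},\qquad u_j=|S_j\cup(S_j+v_j)|,\qquad F=\sum_j1/u_j.$$
For $x$ in cell $a$ and $y$ in cell $a+v_j$, the local set is the union of the cells indexed by $a+(S_j\cup(S_j+v_j))$. So cell $a+v_j$ has total weight $1/u_j$ at $x$.

If $w$ shares the cell of $x$, then $c_Q(x,w)$ counts all other cells and is at least $F$. Otherwise it omits cells $a$ and $a+v_1$. Since $u_1=2$, it is then at most $F-1/2$.

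It remains to choose the order. In binary counting order, $u_j=2^{i+1}$ for $2^i\le j<2^{i+1}$, and so $F=\ell/2$. If instead the vectors with odd coordinate sum come first, then $u_j=2j$ for $j\le2^{\ell-1}$, and $u_j\ge2^{\ell-1}$ afterwards. In that case $F\le0.35\ell+2$.

Exchanging two adjacent vectors raises one of the sizes $u_j$ by at most $2$ and lowers another by at most $2$. As all sizes are at least $2$, this changes $F$ by at most $1/4$. A sequence of such exchanges between the two orders must therefore pass through $J$. ∎

## 7. The Role of the Threshold and a Richness Result

We can now determine the thresholds for which cohesion is rich.

**Theorem 7.1.** *If $1/2<\theta<1$, then $\Gamma_\theta$ is rich on $n$ points for all sufficiently large $n$. For every other $\theta>0$, it fails to be rich for all sufficiently large $n$.*

*Proof.* For $\theta\le1/2$, Theorem 4.1 excludes the partition into singletons. For $\theta\ge1$, a point $x$ of least self-cohesion has $c(x,w)<c(x,x)\le\tau$ for all $w\ne x$. This excludes the partition with one part.

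Let $1/2<\theta<1$. Choose an integer $\lambda$ that is large in terms of $\theta$, and put
$$g=\tfrac12\ln\lambda,\qquad \ell=\lfloor2.5(2\theta-1)g\rfloor,\qquad L=\lceil2\lambda+8\ln(2^\ell\lambda)\rceil.$$
Let $\Gamma$ be any partition of $\mathcal X$. We apply Proposition 6.5 with $R=\emptyset$ and some $\mu\le2^\ell\lambda$. The inequality in (6.2) holds for large $n$, and $q\le n/(L+1)$.

(i) Suppose that at least half of the points lie in parts of size at least $\lambda$. Take $\mu=\lambda$. At least $n/4$ points can be covered by disjoint sets of size $\lambda$, each inside a part. Use $q/\lambda$ of these sets as the blocks of $T$, and rank each as in Example 6.4. By (6.1), every point of $\mathcal X$ has self-cohesion $2g+O(1)$.

Promote a spanning path in each part. By Lemma 6.6, the threshold is $2\theta g+O(1)$ and path edges have mutual cohesion $2g+O(1)$. Points in different parts have mutual cohesion at most $g+O(1)$. Since $1<2\theta<2$ and $g$ is large, the communities are the parts of $\Gamma$.

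(ii) Otherwise, for some $k<\lambda$, at least $n/(2\lambda)$ points lie in parts of size exactly $k$. Take $\mu=2^\ell k$, and let each block of $T$ be a union of $2^\ell$ such parts. All other parts lie in $I$. Promote a spanning path in each of them.

The path edges are disjoint from $T$, so moving them to just after the pairs inside blocks changes no local set. Thus (6.1) still applies, with $\eta=g+O(1)$ on $T$.

For the moment, rank the inside of each block arbitrarily, and let $\tau_0$ be the resulting threshold. By Lemma 3.2(a), $0\le c_Q(x,x)\le\ln\mu$ in each block $Q$ of $T$. Since $|T|\le n/(L+1)$, our choice of $L$ has two consequences. First, $\tau_0=2\theta g+O(1)$. Second, however the blocks are re-ranked internally, the new threshold $\tau$ satisfies $|\tau-\tau_0|<1/8$.

Let $\eta_Q$ be the value of $\eta$ on $Q$. Then
$$\tau_0-\eta_Q=(2\theta-1)g+O(1)=0.4\ell+O(1).$$
As $\ell$ is large, we may re-rank each $Q$ by Lemma 6.7, with its parts as the cells and
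$$J=\big[\tau_0-\eta_Q+\tfrac18,\ \tau_0-\eta_Q+\tfrac38\big].$$
By (6.1), two points of $Q$ in the same part have cohesion at least $\tau_0+1/8>\tau$. Two points of $Q$ in different parts have cohesion at most $\tau_0-1/8<\tau$. As in (i), path edges are strong, and no other pair joining different blocks is strong. Hence the communities are the parts of $\Gamma$. ∎

Combined with Moore's invariance result [15, Section 3], this shows that for $1/2<\theta<1$ and large $n$, the function $\Gamma_\theta$ is scale invariant, rich, and unchanged by shrinking the sets of a point-like partition. The output partitions constructed above need not themselves be point-like.

We conclude with the standard threshold. By Theorem 4.1, a realizable partition must have $h$ bounded away from zero. Up to the value of the constant, this is the only obstruction.

**Theorem 7.2.** *There is an absolute constant $h_0$ such that every partition $\Gamma$ with $h(\Gamma)\ge h_0$ equals $\Gamma_{1/2}(d)$ for some Euclidean $d$. For sufficiently large $n$, no partition with $h(\Gamma)<1/2000$ equals $\Gamma_{1/2}(d)$ for any $d$.*

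*Proof.* The second statement is Theorem 4.1. For the first, fix a large absolute constant $\lambda$, and put $g=\frac12\ln\lambda$ and $h_0=100\ln\lambda$. Let $\Gamma$ have parts $X_i$ of sizes $n_i$, with $h=h(\Gamma)\ge h_0$. Note that $\ln n\ge h\ge h_0$. Call a part *large* if $n_i\ge2\lambda^2$.

In each large part we choose a block of size $m_i\in[\lambda^2,n_i/2]$. The purpose of these blocks is to raise the threshold. Let
$$\Phi=\sum_{X_i\text{ large}}\tfrac12m_i\ln(m_i/\lambda^2).$$
If every $m_i=\lambda^2$, then $\Phi=0$. If every $m_i=\lfloor n_i/2\rfloor$, then $\Phi\ge\frac n6(h-\ln(3\lambda^2))\ge gn$. Increasing one $m_i$ by one raises $\Phi$ by at most $1+\ln n$. We may therefore choose the sizes so that $\Phi/n=g+O(1)$. Let $R$ be the union of these blocks, so that $|R|\le n/2$.

The large parts contain at least $n(h-\ln(2\lambda^2))/\ln n\ge h_0n/(2\ln n)$ points. Hence at least $h_0n/(8\ln n)$ points outside $R$ can be covered by disjoint sets of size $\lambda$, each inside a part. Take $\mu=\lambda$ and $L=\lceil8\ln n/h_0\rceil$. Then $q\le h_0n/(8\ln n)$, so enough of these sets are available to serve as the blocks of $T$. The inequality in (6.2) holds because $n\ge\lambda^{100}$ gives
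$$q\ge\frac n{2\ln n}-\lambda\ge2n^{0.11}\ge2\lambda^{L+2}.$$

Apply Proposition 6.5, rank the blocks of $R$ and $T$ as in Example 6.4, and promote a spanning path in each part. Points outside $R$ have self-cohesion $2g+O(1)$. Points in the block of size $m_i$ have self-cohesion $2g+\frac12\ln(m_i/\lambda^2)+O(1)$. Therefore
$$\bar c=2g+\Phi/n+O(1)=3g+O(1),\qquad\tau=\tfrac32g+O(1).$$
Path edges have mutual cohesion at least $2g-O(1)$, while points in different parts have mutual cohesion at most $g+O(1)$. Since $g$ is large, the communities are the parts of $\Gamma$. ∎

**Corollary 7.3.** *The following hold for PaLD.*

*(a) Every partition whose parts all have size at least $e^{h_0}$ occurs.*

*(b) The largest possible number of communities on $n$ points is $n-\Theta(n/\ln n)$.*

*(c) The proportion of partitions of $\mathcal X$ that occur tends to $1$ as $n\to\infty$.*

*Proof.* Part (a) is immediate. For (b), a partition with $K$ parts has at most $2(n-K)$ points in non-singleton parts, so $nh\le2(n-K)\ln n$. Thus $n-K\ge n/(4000\ln n)$ for large $n$. Conversely, one part of size $\lceil2h_0n/\ln n\rceil$ together with singletons has $h\ge h_0$ for large $n$.

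For (c), if $h<h_0$, then at least half of the points lie in parts of size less than $e^{2h_0}$. Such a partition has at least $ne^{-2h_0}/2$ parts. The mean number of parts of a uniformly random partition is asymptotic to $n/\ln n$ [12], so Markov's inequality completes the proof. ∎

## 8. Future Directions

We have not optimized our constants, and the constructions require sets far larger than those met in practice. In particular, Theorem 7.2 leaves undecided the partitions with $1/2000\le h<h_0$. We also do not know whether every set of at least four points has a strong tie. Finally, Theorem 5.4 shows that communities of bounded size require doubling dimension $\Omega(\log\log n)$, whereas our examples are realized in $\mathbb R^n$. It would be interesting to know how much dimension is really needed.

## 9. Appendix

We use the well-separated pair decomposition of Callahan and Kosaraju [6], as extended to doubling metrics by Har-Peled and Mendel [11, Section 5]. It states that every finite subset $Z$ of a metric space of doubling dimension at most $D$ admits a family of at most $2^{O(D)}|Z|$ pairs $(A,B)$ of subsets with two properties:

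- every ordered pair of distinct points of $Z$ lies in some $A\times B$;
- $A$ and $B$ each have diameter at most $d(A,B)/100$.

*Proof of Lemma 5.3.* Balls are closed. We take $\Lambda=2^{O(D)}$ large enough for this decomposition and for each covering below.

(a) Let $\rho(x)$ be the largest $r$ for which the pairs at $x$ of length at least $r$ have total weight at least $\tau$. Set $\rho(x)=0$ if $c(x,x)<\tau$. The pairs at $x$ longer than $\rho(x)$ have total weight less than $\tau$, and so
$$(1-\theta)n\bar c\le\sum_{(x,y):\ 0<d(x,y)\le\rho(x)}\omega(x,y).\tag{9.1}$$
If $2d(x,w)<\rho(x)$, the triangle inequality puts every $y$ with $d(x,y)\ge\rho(x)$ outside $\mathcal U_{x,w}$. In that case $c(x,w)\ge\tau$. It follows that
$$\text{a set of diameter less than }r/2\text{ has at most }s\text{ points with }\rho\ge r.\tag{9.2}$$

If $s=n$, then (a) follows from $\bar c\le\ln n$. Otherwise let $\sigma(x)$ be the distance from $x$ to its $s$th nearest neighbor. Points closer than $\sigma(x)$ have total weight at most $\ln s$ at $x$. The rest of $B(x,100\sigma(x))$ splits into at most $\Lambda$ sets of diameter less than $\sigma(x)$, each of weight at most $1$ by Lemma 3.2(b). So the terms of (9.1) with $d(x,y)\le100\max\{\sigma(x),\sigma(y)\}$ total at most $2n(\ln s+\Lambda)$.

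For the remaining terms, greedily select disjoint balls $B(z,\sigma(z))$ in order of increasing radius, and let $Z$ be the set of their centers. Then $|Z|\le n/s$, and each $x$ has a point $\hat x\in Z$ with $d(x,\hat x)\le2\sigma(x)$. In a remaining term, $d(x,\hat x)$ and $d(y,\hat y)$ are both less than $d(x,y)/50$. Thus $\hat x\ne\hat y$, and we assign the term to a pair $(A,B)$ of the decomposition of $Z$ with $(\hat x,\hat y)\in A\times B$.

Fix $(A,B)$, and write $\delta=d(A,B)$. Its assigned terms satisfy $0.9\delta\le d(x,y)\le1.1\delta$. The points $x$ occurring in them form a set of diameter less than $\delta/10$, and so do the points $y$. Each such $x$ has $\rho(x)\ge0.9\delta$, so by (9.2) there are at most $s$ of them. By Lemma 3.2(b), each contributes at most $1$. The remaining terms therefore total at most $\Lambda|Z|s\le\Lambda n$, which proves (a).

(b) We use a smallest-ball argument, similar to that of [11, Lemma 2.4]. Write $aB$ for the ball with the same center as $B$ and $a$ times its radius. We claim that if $m>1$ and $|B|\ge\Lambda m$, then some ball $B'$ satisfies
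$$|B'|\ge m,\qquad|10B'|\le\Lambda m,\qquad10B'\subseteq2B.$$

Let $B=B(z,r)$, and consider the balls $B(z',r')$ with at least $m$ points and $d(z,z')+100r'\le2r$. Covering $B$ by at most $\Lambda$ balls of radius $r/128$ shows that one exists. Let $B'$ be one of least radius $r'$, and note that $r'>0$. Cover $10B'$ by at most $\Lambda$ balls of radius $r'/2$ that meet it. Each center $z''$ satisfies
$$d(z,z'')+50r'\le d(z,z')+60.5r'\le2r.$$
By minimality, each of these balls has fewer than $m$ points. This proves the claim.

Put $m_k=n/(2\Lambda)^k$ and $j=\lceil2\Lambda\tau\rceil$. If $m_j\le1$, there is nothing to prove. Otherwise start from a ball $B_0=\mathcal X$ and apply the claim repeatedly. We obtain balls $B_0,\dots,B_j$, with radii $r_k$, such that
$$|B_k|\ge m_k,\qquad|10B_k|\le\Lambda m_k,\qquad10B_{k+1}\subseteq2B_k.$$
The sets $A_k=B_k\setminus10B_{k+1}$, for $k<j$, are disjoint and satisfy $|A_k|\ge m_k/2$.

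Take distinct $x,w\in B_j$ and $y\in A_k$. Since $x,w\in2B_{k+1}$, they are within $4r_{k+1}$ of each other and more than $8r_{k+1}$ from $y$. Hence $y\notin\mathcal U_{x,w}$. Also $d(x,y)\le3r_k$, so $\mathcal U_{x,y}\subseteq5B_k$ and $u(x,y)\le\Lambda m_k$. Each $A_k$ thus contributes at least $1/(2\Lambda)$ to $c(x,w)$, giving $c(x,w)\ge j/(2\Lambda)\ge\tau$. So $B_j$ lies in one community, and $s\ge m_j$. ∎
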